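# THE CRITICAL DIMENSION OF THE GEOMETRIC COMBINATION ESTIMATOR FOR SPARSE CONTINGENCY TABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case order of the mean summed squared error (MSSE) of the geometric combination estimator with Epanechnikov weights is determined for sparse $d$-dimensional tables with $K=k^d$ cells and sample size $N$. The underlying density has four bounded derivatives, vanishes smoothly at the boundary and may have interior zeros. With one bandwidth for the whole table, the optimal rate $K^{-1}N^{-8/(d+8)}$ is missed in every dimension. With bandwidths chosen for each cell and each axis, from a pilot sample or from the true density, it is attained if and only if $d\le 7$. When $k\ge N^{1/(d+2)}$, the exact order is $K^{-1}N^{-1/2}\log N$ for $d=8$ and $K^{-1}N^{-5/(d+2)}$ for $d\ge9$. The last lower bound also holds for any fixed number of factors with bounded exponents and any data-dependent choice among dyadic scalar bandwidths. In contrast, smoothing along oblique lattice directions chosen from a pilot sample attains the optimal rate in every dimension.

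*Key words and phrases.* Bandwidth matrix, contingency table, lower bound, multiplicative bias correction, rates of convergence.

## 1. Introduction.

Consider a sparse table of $N$ observations in $K$ cells, classified by $d$ ordinal variables. Nonnegative kernel smoothers have mean summed squared error (MSSE) of order $K^{-1}N^{-4/(d+4)}$ [Burman (1987)]. With four bounded derivatives the optimal rate is
$$R=K^{-1}N^{-8/(d+8)};$$
see Hall and Titterington (1987) for $d=1$. Dong and Simonoff (1995) (hereafter DS) sought to reach $R$ without negative estimates by multiplying powers of two kernel estimates. They stated the bound $\mathrm{MSSE}=O(R)$ for $d\le4$, for densities that vanish smoothly at the boundary and cell probabilities of order $K^{-1}$.

The restriction $d\le4$ arose from a crude bound in their proof. In this paper we ask whether the estimator itself has a dimension limit, when the cell probabilities are not bounded below by a multiple of $K^{-1}$. The answer depends on the freedom allowed in choosing the smoothing window.

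A single axis-parallel window for the whole table misses $R$ in every dimension. Axis-parallel windows chosen cell by cell, from a pilot sample or from the true density, attain $R$ exactly when $d\le7$. Oblique windows attain it for all $d$. Thus, from dimension eight on, passing from diagonal to full bandwidth matrices changes the rate of convergence, although the smoothness assumption is the same in all directions. In each dimension, all the lower bounds hold at one fixed, infinitely differentiable density.

Geometric combination is due to Terrell and Scott (1980); see also Koshkin (1988) and Jones and Foster (1993). Funke and Kawka (2015) obtained mean squared error of order $N^{-8/(d+8)}$ for multivariate multiplicative corrections. The classical bias expansion contains a term proportional to $(f'')^2/f$, so it has long been visible that zeros of $f$ are a source of difficulty. We know of no earlier determination of the resulting worst-case rates in $d$ dimensions. Ouimet (2026) studied the related question of when gamma kernel estimators are minimax.

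Bandwidth matrices that vary with the point of estimation were studied by Terrell and Scott (1992). Patschkowski and Rohde (2016) used smaller bandwidths in regions of low density. Aerts, Augustyns and Janssen (1997) considered bandwidth matrices for local polynomial smoothing of tables. The limit found here is not caused by nonnegativity itself, since a higher order linear estimate can be made nonnegative without increasing its risk [see Glad, Hjort and Ushakov (2003)].

Section 2 defines the estimator and states the results. Section 3 constructs the windows that attain the upper bounds, and Section 4 discusses the scope of the results. Proofs are given in the Appendix.

## 2. The geometric combination estimator.

### 2.1. *Tables and windows.*

Each dimension has $k$ categories, so $K=k^d$. For $I=(i_1,\dots,i_d)\in\mathbb Z^d$, cell $I$ is the cube of side $1/k$ whose center $x_I$ has coordinates $(i_j-\frac12)/k$. Let $p(I)$ be the integral of a density $f$ over this cube, and let $\bar p(I)$ be the proportion of $N$ independent observations that fall in it. The table consists of the cells $I\in\{1,\dots,k\}^d$, and sums over $I$ run over these cells. For an estimator $p^*$,
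$$\mathrm{MSSE}=\sum_I E\{p^*(I)-p(I)\}^2.$$

Let $\mathcal F$ be the class of densities $f\in C^4(\mathbb R^d)$ that vanish outside $[0,1]^d$ and whose fourth derivative in every unit direction is at most $L$ in absolute value. These densities satisfy the boundary conditions of DS, Theorem 2. The lower bounds use
$$f_0(x)=c_0\,\ell(x)^2\chi(x),\qquad \ell(x)=\sum_{j=1}^d\left(x_j-\tfrac12\right).$$
Here $\chi$ is a fixed $C^\infty$ function with values in $[0,1]$, supported in $(0,1)^d$ and equal to 1 on $Q=[\frac14,\frac34]^d$, and $c_0$ is a normalizing constant. We take $L$ large enough that $f_0\in\mathcal F$.

Put
$$b_0=N^{-1/(d+8)},\qquad h_0=kb_0 .$$
The table is *sparse* if $N\to\infty$ and $h_0\to\infty$. The second condition says that $R=o(N^{-1})$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $L$ and $\chi$, and $\asymp$ denotes equality up to such constants. All statements hold once $N$ and $h_0$ exceed such a constant.

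For real $t\ge1$, the discrete Epanechnikov weights are
$$w_t(u)=(1-u^2/t^2)_+/S(t),\qquad u\in\mathbb Z,$$
where $S(t)$ makes them sum to one. The function $S$ is nondecreasing, and the variance $\sigma^2(t)$ of $w_t$ is continuous. For integer $t$,
$$S(t)=\frac{4t^2-1}{3t},\qquad \sigma^2(t)=\frac{t^2-1}{5}.\tag{1}$$

A *window* consists of linearly independent directions $v_1,\dots,v_d\in\mathbb Z^d$ and bandwidths $h_1,\dots,h_d\in\{1,\dots,k\}$. Write $h=\max_j h_j$. If $h=1$, set $p^*(I)=\bar p(I)$. Otherwise put
$$\tau=\frac{\sigma^2(2h)}{\sigma^2(h)}\in(4,5],\qquad a=\frac1{\tau-1}\in\left[\tfrac14,\tfrac13\right).$$
Let $h_j'$ be the largest number in $[h_j,2h_j]$ with $\sigma^2(h_j')=\tau\sigma^2(h_j)$. It exists because (1) gives $\tau\sigma^2(h_j)\le\sigma^2(2h_j)$. Note that $h_j'=2h$ if $h_j=h$, and $h_j'=1$ if $h_j=1$.

With $W(u)=\prod_j w_{h_j}(u_j)$ and $W'(u)=\prod_j w_{h'_j}(u_j)$, define
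$$\tilde p(I)=\sum_{u\in\mathbb Z^d}W(u)\,\bar p\Big(I+\sum_j u_jv_j\Big),$$
and define $\tilde p'(I)$ in the same way from $W'$. The geometric combination estimator is
$$p^*(I)=\tilde p(I)^{1+a}\,\tilde p'(I)^{-a},\tag{2}$$
taken to be zero when $\tilde p(I)=0$.

The window is *axis-parallel* if each $v_j$ is the coordinate vector $e_j$. It is *cubic* if in addition all the $h_j$ are equal. For a cubic window, (2) is the simplified estimator of DS, with bandwidths $h$ and $2h$, normalized weights and exponents that cancel the second moments exactly.

A *rule* assigns a window to each cell. It may use $f$ and a *pilot table*, which is an independent table of $N$ observations from the same distribution. A *plug-in rule* uses the pilot table but not $f$. A pilot table can be obtained by splitting the sample in half, which changes only the constants.

### 2.2. *Rates of convergence.*

We begin with a common window for all cells.

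**THEOREM 1.** *Suppose that $f=f_0$. For every $d\ge1$, any rule that assigns the same axis-parallel window to all cells satisfies*
$$\mathrm{MSSE}\ge c\min\{N^{-1},\,K^{-1}N^{-5/(d+5)}\}.$$
*The cubic window with $h=\max\{1,\lfloor kN^{-1/(d+5)}\rfloor\}$ attains this order uniformly over $\mathcal F$.*

This order is larger than $R$ for every sparse sequence of tables. Its relation to Theorem 2 of DS depends on how their assumption that $p(I)$ is of order $K^{-1}$ is read. As a uniform two-sided bound, the assumption is incompatible with their boundary conditions. As an upper bound, it holds for $f_0$, and Theorem 1 shows that it is insufficient even for $d\le4$. On the other hand, Lemma 1 in the Appendix shows that with $h=\lfloor h_0\rfloor$, the cells with $p(I)\ge c/K$ contribute $O(R)$ for every $d$.

The main result allows the window to vary from cell to cell. Let
$$\theta=b_0\min\{k,N^{1/(d+2)}\},\qquad
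\Gamma=\begin{cases}1,& d\le7,\\ \log\theta,& d=8,\\ \theta^{(d-8)/2},& d\ge9.\end{cases}$$
Sparseness implies that $\theta\to\infty$.

**THEOREM 2.** *Suppose that $f=f_0$. Then every rule with axis-parallel windows satisfies*
$$\mathrm{MSSE}\ge cR\,\Gamma,\qquad \max_I E\{p^*(I)-p(I)\}^2\ge cK^{-1}R\max\{1,\theta^{2(d-4)/3}\}.$$
*There is a plug-in rule with cubic windows, whose bandwidths are powers of two, that attains both orders uniformly over $\mathcal F$.*

Thus axis-parallel rules can attain $R$ over $\mathcal F$ if and only if $d\le7$. They can attain the corresponding accuracy $R/K$ in every single cell if and only if $d\le4$. The restriction of DS is therefore sharp for the worst cell, though not for the summed error.

The two thresholds have a simple explanation. At distance $t$ from the hyperplane $\ell=0$, and with $b=h/k\le t$, the estimate $Kp^*(I)$ has squared bias about $b^8/t^4$ and variance about $t^2/(Nb^d)$. The best balance is
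$$\phi(t)=b_0^8\,t^{-\gamma},\qquad \gamma=\frac{4d-16}{d+8}.\tag{3}$$
The function $t^{-\gamma}$ is bounded near zero when $d\le4$ and integrable when $d\le7$. The upper bound in Theorem 2 says that no member of $\mathcal F$ is worse than this example.

The dimension limit disappears if the directions may also be chosen.

**THEOREM 3.** *For every $d\ge1$ there is a plug-in rule, with general windows, such that $\sup_{f\in\mathcal F}\mathrm{MSSE}\le CR$.*

### 2.3. *More factors, and bandwidths chosen from the table.*

The general estimator of DS has more than two factors. Let $\tilde p(I\mid t)$ be the axis-parallel kernel estimate with weights $\prod_j w_t(u_j)$. Fix $1=\alpha_1<\dots<\alpha_m$ and $A_0\geq1$, and consider
$$p^{**}(I)=\prod_{s=1}^m\tilde p(I\mid\alpha_sh)^{a_s},\qquad \sum_s a_s=1,\quad |a_s|\le A_0,\tag{4}$$
taken to be zero when $\tilde p(I\mid h)=0$.

**THEOREM 4.** *Suppose that $f=f_0$ and $k\ge N^{1/(d+2)}$. For each cell, let the exponents in (4) and a bandwidth $h\in\{1,2,4,\dots\}$ with $h\le k$ be chosen in any way, possibly using both $f$ and the table being smoothed. Then, for all large $N$,*
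$$\mathrm{MSSE}(p^{**})\ge cK^{-1}N^{-5/(d+2)},$$
*where the constants may also depend on $\alpha_1,\dots,\alpha_m$ and $A_0$.*

For $d\ge9$ this is the order that two factors already attain in Theorem 2.

## 3. Choosing the windows.

Let $g(x)$ be the average of $f$ over the cube of side $1/k$ centered at $x$. For a cell $I$, write $g_I=g(x_I)=Kp(I)$, let $H_I$ be the Hessian matrix of $g$ at $x_I$, and put
$$\delta_I=(g_I+b_0^4)^{1/4},\qquad M_I=\mathrm{Id}+\delta_I^{-2}(H_I)_+,\qquad z_I=\|M_I\|^{-1}.\tag{5}$$
Here $H_+$ is the positive part of a symmetric matrix and $\|\cdot\|$ is the operator norm. The number $z_I\in(0,1]$ plays the role of the distance $t$ in (3).

These quantities are estimated from the pilot table. Using the cubic window with $h=\lfloor h_0\rfloor$, form the linear combination of Schucany and Sommers (1977),
$$\hat g_I=K\{(1+a)\tilde p(I)-a\tilde p'(I)\},\qquad I\in\mathbb Z^d.$$
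Estimate the Hessian by central differences,
$$(\hat H_I)_{ij}=\frac{k^2}{4h^2}\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\hat g_{I+h(\epsilon e_i+\epsilon'e_j)}.$$
Define $\hat\delta_I$, $\hat M_I$ and $\hat z_I$ by (5), with $\max(\hat g_I,0)$ and $\hat H_I$ in place of $g_I$ and $H_I$.

*The cubic rule.* Let
$$\beta(t)=b_0t^{6/(d+8)},\qquad z_*=\theta^{-(d+8)/6}.$$
In cell $I$, use the cubic window whose bandwidth is the largest power of two not exceeding $k\beta(\hat z_I\vee z_*)$. This is the rule of Theorem 2.

*The oblique rule.* We use Minkowski's second theorem [Cassels (1959), Chapter VIII] in the following form. If $B\subset\mathbb R^d$ is a compact convex body symmetric about the origin, then there are linearly independent $v_1,\dots,v_d\in\mathbb Z^d$ and numbers $\lambda_j>0$ such that
$$v_j\in\lambda_jB,\qquad \lambda_1\cdots\lambda_d\operatorname{vol}(B)\le2^d.$$
Apply this to the ellipsoid $B=\{v:v^T\hat M_Iv\le h_0^2\}$. In cell $I$, use the directions $v_j$ with bandwidths $h_j=\lceil1/\lambda_j\rceil$. Since $\hat M_I\ge\mathrm{Id}$, we have $\lambda_j\ge1/h_0$, so $h_j\le k$. This is the rule of Theorem 3.

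Neither rule requires knowledge of $L$.

## 4. Scope of the results.

Table 1 collects the rates for finely divided tables.

TABLE 1. *Best worst-case order of $K\times\mathrm{MSSE}$ over $\mathcal F$ when $k\ge N^{1/(d+2)}$*

| Windows | $d\le7$ | $d=8$ | $d\ge9$ |
|---|---|---|---|
| Axis-parallel, common to all cells | $N^{-5/(d+5)}$ | $N^{-5/13}$ | $N^{-5/(d+5)}$ |
| Axis-parallel, cell by cell | $N^{-8/(d+8)}$ | $N^{-1/2}\log N$ | $N^{-5/(d+2)}$ |
| General, cell by cell | $O(N^{-8/(d+8)})$ | $O(N^{-1/2})$ | $O(N^{-8/(d+8)})$ |

The difficulty is a valley of low probability that crosses the table obliquely. The geometric combination fills in the valley unless the window is narrow across it. An axis-parallel window must then be narrow in all $d$ directions, whereas an oblique one need only be narrow in one.

The lower bounds of Theorems 1 and 2 concern windows chosen independently of the table being smoothed. Theorem 4 removes this restriction for dyadic cubic windows, but it does not give the logarithm at $d=8$. The results are asymptotic, and we make no claim about small tables or about boundary kernels.

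## APPENDIX

Write $r_I=K^2E\{p^*(I)-p(I)\}^2$, so that $K\cdot\mathrm{MSSE}=K^{-1}\sum_Ir_I$. We drop the subscript $I$ when the cell is fixed. The function $g$ is nonnegative, its fourth directional derivatives are bounded by $L$, and its derivatives of orders zero to three are bounded by $C$. Also, $KR=b_0^8=K/(Nh_0^d)$.

For a nonrandom window with $h\ge2$, let $Y=K\tilde p(I)$ and $Y'=K\tilde p'(I)$, with means $\mu$ and $\mu'$. Put $\Pi=h_1\cdots h_d$ and $\kappa=(5/2)^d$. By (1), $S(h_j)\ge h_j$ and $S(2h_j)\le\frac52S(h_j)$. Hence $W$ and $W'$ are at most $1/\Pi$, and $W\le\kappa W'$. It follows that
$$0\le Y\le\kappa Y',\qquad \operatorname{Var}Y\le\frac{K\mu}{N\Pi},\qquad \operatorname{Var}Y'\le\frac{K\mu'}{N\Pi}.\tag{6}$$

We have $Kp^*(I)=G(Y,Y')$, where $G(y,y')=y^{1+a}(y')^{-a}$ and $G(0,0)=0$. On the cone $0\le y\le\kappa y'$, the function $G$ is convex and has Lipschitz constant at most $C$. Let
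$$D(y,y')=G(y,y')-(1+a)y+ay'.$$
For $y\ge0$ and $y'>0$,
$$0\le D(y,y')\le\frac{(y-y')^2}{y'},\qquad\text{and}\qquad D(y,y')\ge\frac{(y-y')^2}{8y'}\ \text{ if } y\le y'.\tag{7}$$
To check this, take $y'=1$ by homogeneity. Nonnegativity follows from convexity, and the upper bound follows from $y^a\le1+a(y-1)$. The last bound holds because $y^{1+a}$ has second derivative at least $a(1+a)\ge\frac14$ on $(0,1]$.

Let $U$ and $U'$ denote the random vector $k^{-1}\sum_ju_jv_j$ when $u$ has distribution $W$ and $W'$, respectively. Put $q=\frac12E(U^THU)$. When $h=1$, take $U=U'=0$ and $\Pi=1$.

**LEMMA 1.** *Let $f\in\mathcal F$. For a nonrandom window with $|U'|\le4db_0$ almost surely,*
$$r\le C\left\{b_0^8+\min\left(q^2,\frac{q^4}{\delta^8}\right)+\frac{K(\delta^4+|q|)}{N\Pi}\right\}.$$

PROOF. If $h=1$, then $r\le Kg/N$. Let $h\ge2$. Both $U$ and $U'$ are symmetric and bounded by $4db_0$, and $E(U'U'^T)=\tau E(UU^T)$. Taylor expansion gives
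$$\mu=g+q+O(b_0^4),\qquad \mu'=g+\tau q+O(b_0^4).\tag{8}$$
Since $1+a=a\tau$, we obtain $G(\mu,\mu')-g=D(\mu,\mu')+O(b_0^4)$.

Let $\varepsilon=|q|+b_0^4$. Then $|\mu-\mu'|\le\min(C\varepsilon,\kappa\mu')$, so (7) gives $D(\mu,\mu')\le C\varepsilon$. If $\varepsilon/\delta^4$ is below a sufficiently small constant, then $\mu'\ge\delta^4/2$, and (7) gives $D(\mu,\mu')\le C\varepsilon^2/\delta^4$. Otherwise this bound follows from the previous one. As $b_0\le\delta$,
$$|G(\mu,\mu')-g|\le C\{b_0^4+\min(|q|,q^2/\delta^4)\}.$$
Finally, the Lipschitz property, (6) and (8) give
$$E\{G(Y,Y')-G(\mu,\mu')\}^2\le CK(\delta^4+|q|)/(N\Pi).\qquad\square$$

The next lemma is a standard consequence of nonnegativity, of the kind used by Fefferman and Phong (1978).

**LEMMA 2.** *Let $\varphi\in C^4(\mathbb R)$ be positive with $|\varphi^{(4)}|\le L$, and put $\lambda=\varphi''(0)$.*

(a) *$\lambda\ge-A\sqrt{\varphi(0)}$, where $A=2+L/12$.*

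(b) *There is $c_1\in(0,1]$, depending only on $L$, such that if $\lambda\ge\sqrt{\varphi(0)}$ and $|s|\le c_1\sqrt\lambda$, then*
$$\lambda/2\le\varphi''(s)\le2\lambda,\qquad \lambda s^2\le8\{\varphi(0)+\varphi(s)\}.$$

PROOF. For all $s$,
$$0<\varphi(s)\le\varphi(s)+\varphi(-s)\le2\varphi(0)+\lambda s^2+Ls^4/12.$$
Taking $s^4=\varphi(0)$ gives (a).

In case (b), the same inequality shows that $\varphi$ is $O(\lambda^2)$ on $|s|\le\sqrt\lambda$. So is its cubic Taylor polynomial, and equivalence of norms on cubics gives $|\varphi'''(0)|\le C\sqrt\lambda$. Hence
$$|\varphi''(s)-\lambda|\le C\sqrt\lambda\,|s|+Ls^2/2\le\lambda/2$$
for $|s|\le c_1\sqrt\lambda$, if $c_1$ is small. Strong convexity then yields
$$0<\varphi(s/2)\le\tfrac12\{\varphi(0)+\varphi(s)\}-\lambda s^2/16.\qquad\square$$

We always apply Lemma 2 to the restriction of $g+b_0^4$ to a line. Part (a) gives $H\ge-A\delta^2\mathrm{Id}$, and therefore
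$$|u^THu|\le A\delta^2u^TMu\quad(u\in\mathbb R^d),\qquad M\le(A+1)\mathrm{Id}+H/\delta^2.\tag{9}$$
Thus $\|H\|\le A\delta^2/z$. Also $\delta^2\le Cz$, because $\delta^2\|M\|\le\delta^2+\|H\|\le C$.

For a cubic window with $b=h/k\le b_0$ we have $|q|\le Cb^2\|H\|$, and Lemma 1 becomes
$$r\le C\left\{b_0^8+\mathbf 1_{\{h\ge2\}}\min\left(b^4,\frac{b^8}{z^4}\right)+\frac{z^2+b^2}{Nb^d}\right\}.\tag{10}$$

We also need the inequality
$$\|H\|\le Ck^2\delta^4.\tag{11}$$
To prove it, let $P$ be the cubic Taylor polynomial of $f$ at $x_I$. On cell $I$, the difference $f-P$ is $O(k^{-4})$ and its Hessian is $O(k^{-2})$. Since $f\ge0$, the average of $|P|$ over the cell is at most $g+Ck^{-4}$. By equivalence of norms on cubics and scaling, the Hessian of $P$ is $O(k^2(g+k^{-4}))$ on the cell. Now $H$ is the average of the Hessian of $f$ over the cell, and $k^{-1}\le b_0$. This gives (11).

The next two lemmas show that few cells have a large $M_I$. Lemma 3 is a lattice relative of the weak-type bounds for derivatives of roots in Ghisi and Gobbino (2013).

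**LEMMA 3.** *For $f\in\mathcal F$ and $t>0$, at most $CtK$ cells of the table have $z_I\le t$. Consequently, for $0<t_0\le1$ and $\zeta\le4$,*
$$K^{-1}\sum_I(z_I\vee t_0)^{-\zeta}\le C\Big(1+\int_{t_0}^1t^{-\zeta}\,dt\Big).\tag{12}$$

PROOF. We may suppose that $t\le1/\{2d(A+1)\}$. If $z\le t$, then $\operatorname{tr}M\ge1/t$, so (9) gives $\delta^2\le2dtH_{jj}$ for some $j$. Rename $2dt$ as $t$, so that $t\le1$. Fix $j$ and a line of $k$ cells parallel to the $j$th axis. It suffices to show that the set $\mathcal S$ of cell centers on this line with $\delta^2\le tH_{jj}$ has at most $Ckt$ elements.

For $x\in\mathcal S$, write $\lambda_x$ for the value of $H_{jj}$ at $x$. Let $J_x$ be the interval on the line with center $x$ and half-length $c_1\sqrt{\lambda_x}$. Lemma 2(b) applies at $x$. If $y\in\mathcal S\cap J_x$, then
$$g(y)+b_0^4\le t^2\lambda_y^2\le4t^2\lambda_x^2,$$
and hence $|y-x|^2\le40t^2\lambda_x$. By (11), $\lambda_x\le Ck^2t^2\lambda_x^2$, so $kt\sqrt{\lambda_x}\ge c$. Therefore
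$$\#(\mathcal S\cap J_x)\le1+Ckt\sqrt{\lambda_x}\le Ckt\,|J_x|.$$

Choose a minimal subfamily of the intervals $J_x$ that covers $\mathcal S$. No point lies in more than two of its members. They all lie in an interval of length $C$, because $\lambda_x\le C$. Their total length is thus at most $C$, and $\#\mathcal S\le Ckt$.

Inequality (12) is trivial for $\zeta\le0$. For $\zeta>0$, average over $I$ the identity
$$(z_I\vee t_0)^{-\zeta}=1+\zeta\int_{t_0}^1\mathbf 1_{\{z_I\le t\}}\,t^{-\zeta-1}\,dt.\qquad\square$$

**LEMMA 4.** *For $f\in\mathcal F$, $\ \sum_I\delta_I^4\sqrt{\det M_I}\le CK$.*

PROOF. For $\rho\in\{b_0,2b_0,4b_0,\dots\}$, say that cell $I$ has level $\rho$ if $\rho\le\delta_I<2\rho$. Only levels $\rho\le C$ occur. Fix a level, and cover $[0,1]^d$ by at most $C\rho^{-d}$ cubes of diameter at most $c_1\rho$.

Consider the cells of level $\rho$ whose centers lie in one of these cubes. Let $x$ be the center of one with the largest $\det M_I$, and let $\delta$, $H$ and $M$ refer to that cell. Let $y=x+se$ be another of the centers, where $|e|=1$, and put $\lambda=e^THe$.

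If $\lambda<\delta^2$, then $\lambda s^2\le C\rho^4$. If $\lambda\ge\delta^2$, then $|s|\le c_1\sqrt\lambda$, and Lemma 2(b) gives the same bound. By (9),
$$(y-x)^TM(y-x)\le(A+1)s^2+\lambda s^2/\delta^2\le C\rho^2.$$
By (11) and $k\rho\ge1$, we have $\|M\|\le Ck^2\rho^2$. Hence the bound $C\rho^2$, with a larger $C$, remains valid when $y$ is replaced by any point of its cell.

All the cells under consideration therefore lie in an ellipsoid of volume $C\rho^d/\sqrt{\det M}$. There are at most $CK\rho^d/\sqrt{\det M}$ of them, and the sum of $\sqrt{\det M_I}$ over them is at most $CK\rho^d$. Summing over the cubes shows that level $\rho$ contributes at most $CK\rho^4$ to the sum in the lemma. The sum over levels is geometric. $\square$

**LEMMA 5.** *Let $f\in\mathcal F$. For each cell there is a function $\xi\ge1$ of the pilot table such that*
$$\xi^{-1}M\le\hat M\le\xi M,\qquad E\xi^{d+8}\le C.$$

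PROOF. By (8), $\hat g$ has bias $O(b_0^4)$ at every point of $\mathbb Z^d$. It is a sum of $N$ independent terms bounded by $Cb_0^8$, and its variance is at most $Cb_0^8$ by (6). By Bernstein's inequality, each moment of $|\hat g-g|/b_0^4$ is bounded.

The central differences, applied to $g$ itself, approximate $H$ with error $O(b_0^2)$. So each moment of
$$\xi=1+|\hat g-g|/b_0^4+\|\hat H-H\|_F/b_0^2$$
is bounded, where $\|\cdot\|_F$ is the Frobenius norm.

Both $\delta^4$ and $\hat\delta^4$ are at least $b_0^4$, and they differ by at most $|\hat g-g|$. Their ratio thus lies in $[\xi^{-1},\xi]$. The map $H\mapsto H_+$ is the Frobenius projection onto a convex cone, so it is 1-Lipschitz. Hence $\hat H_+\le H_++(\xi-1)b_0^2\mathrm{Id}$, and
$$\hat M\le\xi\,\mathrm{Id}+\xi^{1/2}H_+/\delta^2\le\xi M.$$
The other inequality follows by exchanging the roles of $M$ and $\hat M$. $\square$

We turn to $f_0$. For a cell contained in $Q$,
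$$g_I=c_0\{\ell(x_I)^2+d/(12k^2)\}.\tag{13}$$
For an integer $1\le n\le k/32$, let *layer $n$* consist of the cells with $x_I\in[\frac38,\frac58]^d$ and $n\le k\ell(x_I)<n+1$. On this layer $g_I\asymp(n/k)^2$.

Each layer contains at least $cK/k$ cells. Indeed, choose the first $d-1$ coordinates of $x_I$ within $1/(32d)$ of $\frac12$. Exactly one value of the last coordinate then gives $n\le k\ell(x_I)<n+1$, and it lies within $\frac18$ of $\frac12$.

**LEMMA 6.** *Let $f=f_0$. There is a constant $\eta\in(0,\frac1{32}]$ with the following property. For a cell in layer $n$ with $t=n/k\le\eta$, and any nonrandom axis-parallel window with $b=h/k$,*

(a) *$r\ge c\min(b^4,b^8/t^4)$ if $h\ge2$;*

(b) *$r\ge c\min\{t^4,t^2/(Nb^d)\}$ if $b\le t$.*

PROOF. (a) By Jensen's inequality, the bias of $Kp^*(I)$ is at least $G(\mu,\mu')-g$.

Suppose first that $b\le\frac1{32}$. All cells with positive weight lie in $Q$, so (13) gives exactly
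$$\mu=g+q,\qquad \mu'=g+\tau q,\qquad q=c_0k^{-2}\sum_j\sigma^2(h_j)\asymp b^2.\tag{14}$$
By (7),
$$G(\mu,\mu')-g=D(\mu,\mu')\ge cb^4/(t^2+b^2),$$
which gives (a).

Suppose next that $b>\frac1{32}$, and let $h_j^\circ=\min(h_j,\lfloor k/32\rfloor)$. Since $h_j^\circ\le h_j\le64h_j^\circ$, (1) gives $w_{h_j}\ge cw_{h_j^\circ}$. Applying (14) to the bandwidths $h_j^\circ$ shows that $\mu\ge c$. Also $\mu'\le\sup f_0$, so $G(\mu,\mu')\ge c$, with $c$ independent of $\eta$. Since $g\le C\eta^2$, the bias is bounded below by a positive constant when $\eta$ is small.

(b) Put $\nu=N\Pi t^2/K$. As $\nu\le Nb^dt^2$, it suffices to prove that
$$r\ge ct^4\min(1,1/\nu).\tag{15}$$
For $h=1$ this follows from the binomial variance, so let $h\ge2$.

At most $4^d\Pi$ cells have positive weight under $W'$, and each has probability at most $Ct^2/K$. Their total probability is at most $C\nu/N\le C\eta^2$, which is at most $\frac12$ for small $\eta$. With probability at least $e^{-C\nu}$ they are all empty, and then $p^*(I)=0$. This proves (15) for $\nu\le\nu_0$, where $\nu_0\geq1$ is any fixed constant.

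Let $\nu>\nu_0$. By (14), $\mu\asymp\mu'\asymp t^2$ and $\omega=\mu/\mu'\in[\frac15,1]$. Put
$$T=(1+a)\omega^aY-a\omega^{1+a}Y',\qquad \Delta=|Y-\mu|+|Y'-\mu'|.$$
Then $G(Y,Y')-T=\omega^{1+a}D(Y/\omega,Y')$ and $|Y-\omega Y'|\le\min(\Delta,CY')$. It follows from (7) that
$$0\le G(Y,Y')-T\le C\Delta^2/t^2.$$
This is immediate when $Y'\ge\mu'/2$. When $Y'<\mu'/2$, the difference is at most $CY'\le C\mu'$, while $\Delta\ge\mu'/2$.

Each of $Y$ and $Y'$ has mean $O(t^2)$ and is a sum of $N$ independent terms in $[0,t^2/\nu]$. Their fourth central moments are therefore $O(t^8/\nu^2)$, and
$$E\{G(Y,Y')-T\}^2\le Ct^4/\nu^2.$$

It remains to bound $\operatorname{Var}T$ from below. Choose $i$ with $h_i=h$. Consider the cells $I+u$ with $h\le u_i\le3h/2$ and $0\le u_j\le h_j/2$ for $j\ne i$. There are at least $2^{-d}\Pi$ of them, each of probability at least $c_0t^2/K$. On these cells $W=0$ and $W'\ge c/\Pi$.

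The contribution of one observation to $T$ is thus at most $-ct^2/\nu$ with probability at least $c\nu/N$. It is zero with probability at least $\frac12$. Hence $\operatorname{Var}T\ge ct^4/\nu$, and
$$\sqrt r\ge\{\operatorname{Var}G(Y,Y')\}^{1/2}\ge ct^2\nu^{-1/2}-Ct^2\nu^{-1}.$$
Taking $\nu_0$ large proves (15). $\square$

In the lower bounds of Theorems 1 and 2 we condition on the pilot table, so that the windows may be treated as nonrandom.

**PROOF OF THEOREM 1.** If $h\ge2$, apply Lemma 6(a) to the layers $n\le\min(h,\eta k)$. This gives $K\cdot\mathrm{MSSE}\ge cb^5$. If $b\le\eta/2$, apply Lemma 6(b) to the layers with $\eta/2\le n/k\le\eta$. This gives
$$K\cdot\mathrm{MSSE}\ge c\min\{1,(Nb^d)^{-1}\}.$$
For $h\ge2$, use the first bound when $b\ge N^{-1/(d+5)}$ and the second otherwise. In both cases $K\cdot\mathrm{MSSE}\ge cN^{-5/(d+5)}$. For $h=1$, the second bound is $c\min(1,K/N)$. The lower bound follows.

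For the upper bound, if $k<N^{1/(d+5)}$, then $h=1$ and $\mathrm{MSSE}\le N^{-1}$, which is the smaller term in the minimum. Otherwise $b\asymp N^{-1/(d+5)}$ and $b\le b_0$. Then (10), together with (12) for $\zeta=4$ and $t_0=b$, gives
$$K\cdot\mathrm{MSSE}\le C\{b_0^8+b^5+(Nb^d)^{-1}\}\le CN^{-5/(d+5)}.\qquad\square$$

**PROOF OF THEOREM 2.** The definitions give $z_*\ge N^{-1/(d+2)}$. If $k\ge N^{1/(d+2)}$, then $\beta(z_*)=z_*=N^{-1/(d+2)}$. Otherwise $\beta(z_*)=1/k$. Hence, for $z_*\le t\le1$ and with $\phi$ as in (3),
$$\frac1k\le\beta(t)\le\min(t,b_0),\qquad \phi(t)=\frac{\beta(t)^8}{t^4}=\frac{t^2}{N\beta(t)^d}\le t^4.\tag{16}$$
Moreover, $z_*\to0$ and
$$z_*^{-\gamma}=\theta^{2(d-4)/3},\qquad 1+\int_{z_*}^1t^{-\gamma}dt\asymp\int_{2z_*}^{\eta}t^{-\gamma}dt\asymp\Gamma.\tag{17}$$

*Lower bounds.* Take a cell in layer $n$ with $z_*\le t=n/k\le\eta$. If $b>\beta(t)$, then $h\ge2$, and Lemma 6(a) with (16) gives $r\ge c\phi(t)$. If $b\le\beta(t)$, then $b\le t$, and Lemma 6(b) gives the same bound.

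Since $kz_*\ge1$, summing over these layers yields
$$K\cdot\mathrm{MSSE}\ge\frac ck\sum_{kz_*\le n\le\eta k}\phi(n/k)\ge c\int_{2z_*}^\eta\phi(t)\,dt\ge cb_0^8\,\Gamma.$$
The bound for the worst cell follows from the layers $n=\lceil kz_*\rceil$ and $n=\lfloor\eta k\rfloor$.

*Upper bounds.* Use the cubic rule, and put $t=\hat z\vee z_*$. Then $\beta(t)/2<b\le\beta(t)$. By Lemma 5, $\hat z/z\in[\xi^{-1},\xi]$. By (10), the conditional value of $r$ given the pilot table is at most
$$C\xi^4\left\{b_0^8+\mathbf 1_{\{h\ge2\}}\min\left(b^4,\frac{b^8}{\hat z^4}\right)+\frac{\hat z^2+b^2}{Nb^d}\right\}.$$
The last term in braces is at most $C\phi(t)$ by (16). The middle term is at most $\phi(t)$ in each of the three possible cases:

- If $\hat z\ge z_*$, then $b^8/\hat z^4\le\phi(t)$.
- If $\hat z<z_*$ and $k\ge N^{1/(d+2)}$, then $b^4\le z_*^4=\phi(z_*)$.
- If $\hat z<z_*$ and $k<N^{1/(d+2)}$, then $h=1$.

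Since $|\gamma|<4$, we also have $\phi(t)\le\xi^4\phi(z\vee z_*)$. Taking expectations gives
$$r_I\le Cb_0^8\{1+(z_I\vee z_*)^{-\gamma}\}.$$
The bound for the worst cell now follows from (17), and the bound for the MSSE follows from (12) and (17). $\square$

**PROOF OF THEOREM 3.** Use the oblique rule and condition on the pilot table. Let $W'(u)>0$. If $h_j=1$, then $u_j=0$. If $h_j\ge2$, then $\lambda_j<1$ and $|u_j|\le2h_j\le4/\lambda_j$. Thus $\sum_ju_jv_j\in4dB$, and both $U$ and $U'$ lie in
$$\{x:x^T\hat Mx\le(4db_0)^2\}.$$
Since $\hat M\ge\mathrm{Id}$, Lemma 1 applies.

By (9) and Lemma 5,
$$|q|\le C\xi\delta^2b_0^2\le C\xi\delta^4.$$
By Minkowski's theorem and Lemma 5,
$$\Pi\ge2^{-d}\operatorname{vol}(B)\ge c\,h_0^d\,\xi^{-d/2}(\det M)^{-1/2}.$$
Substituting these bounds in Lemma 1 and taking expectations gives
$$r_I\le Cb_0^8\big(1+\delta_I^4\sqrt{\det M_I}\big).$$
Lemma 4 completes the proof. $\square$

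**PROOF OF THEOREM 4.** We show that near the hyperplane, with probability bounded away from zero, every available estimate is either zero or much too large.

Let $\Lambda\ge4$ be a constant to be chosen. Let $h_*$ be the power of two for which $b_*=h_*/k$ satisfies $\Lambda\le b_*N^{1/(d+2)}<2\Lambda$. Then $h_*\ge\Lambda$, and $b_*\le\frac1{32}$ for large $N$.

Fix a cell $I$ in a layer $n\le h_*$. Let $\Omega$ be the event that the block of cells $\{I+u:\max_j|u_j|<h_*\}$ is empty. The block has probability at most $Cb_*^{d+2}\le C(2\Lambda)^{d+2}/N$, which is at most $\frac12$ for large $N$. Hence $P(\Omega)\ge c(\Lambda)>0$. On $\Omega$, the estimate (4) is zero for every $h\le h_*$.

Given $\Omega$, the observations are independent, with distribution $f_0$ conditioned to avoid the block. Let $2h_*\le h\le k$, $b=h/k$ and $Y_s=K\tilde p(I\mid\alpha_sh)$. We claim that
$$c_2b^2\le E(Y_s\mid\Omega)\le C_2b^2,\qquad \operatorname{Var}(Y_s\mid\Omega)\le\frac{C_2b^2}{Nb^d},\tag{18}$$
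with constants independent of $\Lambda$. The upper bounds hold because $f_0\le c_0\ell^2\le Cb^2$ on the cells of positive weight, conditioning at most doubles probabilities, and the weights are at most $h^{-d}$.

For the lower bound, put $\bar h=\min(h,k/16)$, so that $\bar h\ge\max(2h_*,h/16)$. Consider the cells $I+u$ with $\bar h/2\le u_j\le3\bar h/4$ for all $j$. They lie in $Q$ and outside the block. There are at least $ch^d$ of them, each with weight at least $ch^{-d}$ and probability at least $cb^2/K$. This proves (18).

By Chebyshev's inequality, the conditional probability that $Y_s/b^2\notin[c_2/2,2C_2]$ for some $s$ and some dyadic $h\in[2h_*,k]$ is at most
$$\sum_{i\ge1}\frac{C}{N(2^ib_*)^{d+2}}\le C\Lambda^{-(d+2)}.$$
This is at most $\frac12$ for large $\Lambda$. Outside this exceptional event, every such $h$ and every admissible set of exponents give
$$Kp^{**}(I)=b^2\prod_s(Y_s/b^2)^{a_s}\ge c_3b_*^2,$$
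where $c_3$ is independent of $\Lambda$.

By (13), we can choose $\varepsilon\in(0,\frac12]$, independent of $\Lambda$, so that $g_I\le c_3b_*^2/2$ on the layers $n\le2\varepsilon h_*$. Now fix $\Lambda$ large enough for the previous step, with $\Lambda\ge1/\varepsilon$.

Take a cell in a layer with $\varepsilon h_*\le n\le2\varepsilon h_*$. With probability at least $c(\Lambda)/2$, every available value of $Kp^{**}(I)$ is either zero or at least $2g_I$. Whatever choice is made,
$$K^2E\{p^{**}(I)-p(I)\}^2\ge cg_I^2\ge cb_*^4.$$
Since $\varepsilon h_*\ge1$, these layers contain at least $cb_*K$ cells. Therefore $K\cdot\mathrm{MSSE}\ge cb_*^5\ge cN^{-5/(d+2)}$. $\square$
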